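\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\vspace{0.4cm}\noindent{\bf #1}}
\newcommand{\pf}{\vspace{0.3cm}\noindent Proof: }
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Weighted Robust Performance of Interval Systems and the Error of the Kharitonov Vertex Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strictly proper interval plant that is robustly stable under unity feedback, the peak of the sensitivity function is attained at a Kharitonov plant. This paper studies the largest factor by which the sixteen Kharitonov plants can underestimate the peak when a frequency weight is present. For every bounded continuous weight, the factor lies between $\kappa$ and $\sqrt{\kappa^2+1}$, where $\kappa$ measures how well the weight is approximated from below by first-order weights. For first-order weights it is at most $\sqrt2$, whatever the order of the plant, and this constant is best possible. A nonzero stable proper rational weight has factor one if and only if its modulus is constant, and has finite factor if and only if it has at most one zero on the extended imaginary axis. The bound extends to symmetrically coupled networks of identical plants. With a PI, lead or lag controller, no finite factor exists even without a weight.

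Keywords: Interval Systems, Kharitonov's Theorem, Robust Performance, Weighted Sensitivity, $H_\infty$ Norm, Polynomial Matrix Family, First-Order Controllers.
\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the stability of a real interval polynomial from four of its members, whatever its order. Several properties of interval plants have since been reduced to the sixteen plants formed from the Kharitonov numerators and denominators. These plants give the maximal $H_\infty$ norm of a stable interval plant \cite{CDB}, decide whether a first-order controller is robustly stabilizing \cite{BHKT}, and give the maximal peak of the sensitivity function $S$ under unity feedback \cite{HT}. Wang \cite{Wang} showed that twelve of them suffice for the last problem. He also showed that the sixteen decide the stability of interconnections of identical interval plants.

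Performance specifications, however, usually have the form $\|WS\|_\infty\le1$ with a frequency weight $W$. It is known that the vertex property can fail once a weight or a dynamic controller is present, and the exact test then runs over thirty-two segments of plants \cite{CDB,DTV,BCK}. Vertex results for weighted interval plants, under restrictions on the weight, were obtained in \cite{HTB,AHW}. That line of work asks when the vertex test is exact. We ask how wrong it can be, and we know of no earlier bound on its error that is independent of the plant.

In this paper, we answer the question for strictly proper, robustly stable unity feedback loops. For every bounded continuous weight $w$, the worst ratio between the true weighted peak and the one found at the Kharitonov plants lies between an explicit number $\kappa(w)$ and $\sqrt{\kappa(w)^2+1}$. For the weighted norm of a stable plant itself, the worst ratio is exactly $\kappa(w)$. We then show that the vertex theorem for $S$ fails for every stable proper rational weight of nonconstant modulus, but survives for first-order weights with the sharp factor $\sqrt2$. The main tool is a formula that bounds the response of a plant on a segment by an average of responses of the two end plants at other frequencies. Extensions to the polynomial matrix families of \cite{Wang} and to dynamic controllers follow, and finally two finite tests for robust performance.

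\section{Main Results}

We write $p\in H$ if all roots of the polynomial $p$ have negative real parts. A real interval polynomial is a family
\[
K_f=\Big\{f(s)=\sum_{i=0}^n a_is^i \;\Big|\; a_i\in[a_i^-,a_i^+]\Big\}.
\]
Its four Kharitonov polynomials are the sums of one of the even polynomials
\[
a_0^-+a_2^+s^2+a_4^-s^4+\cdots,\qquad a_0^++a_2^-s^2+a_4^+s^4+\cdots
\]
and one of the odd polynomials
\[
a_1^-s+a_3^+s^3+a_5^-s^5+\cdots,\qquad a_1^+s+a_3^-s^3+a_5^+s^5+\cdots.
\]
A Kharitonov segment joins two of them that share their even part or their odd part.

An interval plant $\mathcal P$ consists of all $P=g/f$ with $g\in K_g$ and $f\in K_f$, where $K_f$ has a fixed order $n\ge1$ and all members of $K_g$ have order less than $n$. Its Kharitonov plants, at most sixteen, form the set $\mathcal P_K$. We call $\mathcal P$ robustly stable if $K_f+K_g\subset H$, and put
\[
S=\frac{f}{f+g},\qquad T=1-S.
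\]

A weight is a bounded continuous function $w:(0,\infty)\to[0,\infty)$ that is not identically zero. Put $\|G\|_w=\sup_{\omega>0}w(\omega)|G(j\omega)|$. The \emph{loss factor} of $w$ is
\begin{equation}
\Lambda(w)=\sup_{\mathcal P}\;\frac{\sup_{P\in\mathcal P}\|S\|_w}{\max_{P\in\mathcal P_K}\|S\|_w},
\end{equation}
where $\mathcal P$ runs over the robustly stable interval plants of all orders. The open-loop loss factor $\Lambda_0(w)$ is defined in the same way, with $P$ in place of $S$ and with $K_f\subset H$ as the stability assumption. For a nonzero stable proper real rational function $W$, we write $\Lambda(W)$ for the loss factor of $|W(j\omega)|$.

Let $\mathcal M$ be the set of functions
\[
m(\omega)=\sqrt{\alpha+\beta\omega^2}\quad\mbox{or}\quad m(\omega)=\sqrt{\alpha+\beta\omega^{-2}},\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0.
\]
Their reciprocals are the gains of first-order low-pass and high-pass filters. Define
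\begin{equation}
\underline w(\omega)=\sup\Big\{\frac1{m(\omega)}\;\Big|\;m\in\mathcal M,\ mw\ge1\mbox{ on }(0,\infty)\Big\},\qquad
\kappa(w)=\sup_{\omega>0}\frac{w(\omega)}{\underline w(\omega)}.
\end{equation}
If there is no such $m$, put $\underline w=0$ and $\kappa(w)=\infty$. Always $\kappa(w)\ge1$, and $\kappa$, $\Lambda$, $\Lambda_0$ do not change when $w$ is multiplied by a positive constant.

\head{Lemma 1} (Kharitonov Rectangle) \cite{Das}

For $\omega>0$, the set $K_f(j\omega)$ is a possibly degenerate rectangle. Its corners are the values of the Kharitonov polynomials, and its sides are the values of the Kharitonov segments.

\head{Lemma 2} (Reactance Expansion) \cite{Foster,Gant}

Let $p\in H$ be real and nonconstant, with even part $p_e$ and odd part $p_o$. Then $p_e$ and $p_o$ are coprime, and each of $p_o/p_e$ and $p_e/p_o$ has the form
\[
r_\infty s+\sum_l\frac{r_ls}{s^2+x_l},\qquad r_\infty\ge0,\quad r_l>0,
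\]
with distinct numbers $x_l\ge0$.

\vspace{0.3cm}
The next lemma is a form of the known reduction to segments \cite{DTV,BCK}. A short proof is included.

\head{Lemma 3}

Let $\mathcal P$ be robustly stable, let $\omega>0$, and let $\phi:{\bf C}\to{\bf R}$ be convex. Then $\phi(S(j\omega))$ attains its maximum over $\mathcal P$ at a plant for which one of $f,g$ is a Kharitonov polynomial and the other lies on a Kharitonov segment.

\pf Let $\Sigma$ be the image of the box $\mathcal B=K_f(j\omega)\times K_g(j\omega)\subset{\bf R}^4$ under $(u,v)\mapsto u/(u+v)$. It is compact, and $\phi$ attains its maximum over $\Sigma$ at an extreme point $z$ of its convex hull. This point belongs to $\Sigma$ but not to its interior.

Put $L(u,v)=(1-z)u-zv$. Choose an extreme point $(u_0,v_0)$ of $\mathcal B\cap\ker L$, and let $E$ be the face of $\mathcal B$ that contains it in its relative interior. By extremality, $L$ is injective on the directions of $E$, so $\dim E\le2$. The differential of $u/(u+v)$ at $(u_0,v_0)$ is $L/(u_0+v_0)$. If $\dim E=2$, the inverse function theorem would put $z$ in the interior of $\Sigma$. Hence $\dim E\le1$, and Lemma 1 gives the claim. \eop

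\vspace{0.3cm}
The following estimate along a segment is the key step.

\head{Lemma 4}

Let $p_\lambda=(1-\lambda)p_0+\lambda p_1\in H$, $\lambda\in[0,1]$, be real polynomials of a fixed order $n\ge1$, where $p_1-p_0$ is even or odd. Let
\[
G_\lambda=c+\frac{F}{p_\lambda},
\]
where $c\in{\bf R}$ and $F$ is a real polynomial of order at most $n$. Suppose that $m\in\mathcal M$ and $|G_i(j\omega)|\le m(\omega)$ for $i=0,1$ and all $\omega>0$. Then
\begin{equation}\label{seg}
|G_\lambda(j\omega_0)|^2\le m(\omega_0)^2+c^2,\qquad \lambda\in[0,1],\quad\omega_0>0.
\end{equation}
If $|G_i(j\omega_0)|\le|c|$ for $i=0,1$, the term $c^2$ can be dropped.

\pf Replacing $p_\lambda$ and $F$ by $s^np_\lambda(1/s)$ and $s^nF(1/s)$ preserves the hypotheses and exchanges $\omega$ with $1/\omega$. We may therefore assume $m(\omega)^2=\alpha+\beta\omega^2$.

Let $\theta\in[0,1]$ minimize $|p_\theta(j\omega_0)|$, and take $\theta$ to be an endpoint if possible. We first show that
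\begin{equation}\label{foot}
|G_\theta(j\omega_0)|\le m(\omega_0).
\end{equation}
At an endpoint this is the hypothesis, so let $0<\theta<1$. Put $\sigma=0$ if $p_1-p_0$ is even and $\sigma=1$ otherwise. There are real polynomials $h_\lambda,k,a,b$ with
\[
s^\sigma p_\lambda(s)=h_\lambda(-s^2)+s\,k(-s^2),\qquad s^\sigma F(s)=a(-s^2)+s\,b(-s^2),
\]
where $h_\lambda=(1-\lambda)h_0+\lambda h_1$ and $k$ does not depend on $\lambda$. No coefficient of a real Hurwitz polynomial vanishes, so $h_0$ and $h_1$ have degree $\lfloor(n+\sigma)/2\rfloor$. The degrees of $k,a,b$ are no larger. With $x_*=\omega_0^2$ we have
\[
x_*^\sigma|p_\lambda(j\omega_0)|^2=h_\lambda(x_*)^2+x_*k(x_*)^2 .
\]
Since no endpoint is a minimizer, $h_\theta(x_*)=0$ and $h_0(x_*)h_1(x_*)<0$.

By Lemma 2, $h_i$ is coprime to $k$ and has only simple nonnegative zeros. Moreover, $k/h_i$ is a nonnegative constant plus a sum of terms $r_l/(x_l-x)$ with $r_l>0$. List the zeros of $h_0$ and then those of $h_1$ as $x_1,x_2,\dots$, and let $i(l)\in\{0,1\}$ record the polynomial from which $x_l$ comes. For $\varphi\in\{k,a,b\}$, partial fractions give
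\begin{equation}\label{pfrac}
\frac{\varphi h_\theta}{h_0h_1}=\theta\frac{\varphi}{h_0}+(1-\theta)\frac{\varphi}{h_1}
=C_\varphi+\sum_l\frac{\rho_l}{x_l-x}\,\frac{\varphi(x_l)}{k(x_l)} .
\end{equation}
Here the numbers $\rho_l>0$ do not depend on $\varphi$, the $C_\varphi$ are constants, and $C_k\ge0$. Define a probability vector by
\[
\pi_l=\frac1Z\,\frac{\rho_l}{(x_l-x_*)^2},\qquad Z=\sum_l\frac{\rho_l}{(x_l-x_*)^2}>0 .
\]
Differentiating (\ref{pfrac}) at $x_*$, where $h_\theta$ vanishes, we get
\[
\varphi(x_*)\,\frac{h_\theta'(x_*)}{h_0(x_*)h_1(x_*)}=Z\sum_l\pi_l\frac{\varphi(x_l)}{k(x_l)} .
\]
Divide the cases $\varphi=a$ and $\varphi=b$ by the case $\varphi=k$. For $A=a/k$ and $B=c+b/k$ this yields
\begin{equation}\label{mean}
A(x_*)=\sum_l\pi_lA(x_l),\qquad B(x_*)=\sum_l\pi_lB(x_l).
\end{equation}
Evaluating (\ref{pfrac}) at $x_*$ with $\varphi=k$ gives $0=C_k+Z\sum_l\pi_l(x_l-x_*)$. Therefore
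\begin{equation}\label{freq}
\sum_l\pi_lx_l\le x_* .
\end{equation}

If $x>0$ and $h_\lambda(x)=0$, then $G_\lambda(j\sqrt x)=B(x)+A(x)/(j\sqrt x)$, and so
\[
|G_\lambda(j\sqrt x)|^2=B(x)^2+A(x)^2/x .
\]
A zero $x_l=0$ occurs only when $\sigma=1$, and then $A(0)=0$ and $B(0)=G_0(0)=G_1(0)$. By (\ref{mean}), (\ref{freq}) and the Cauchy--Schwarz inequality,
\[
B(x_*)^2\le\sum_l\pi_lB(x_l)^2,\qquad
A(x_*)^2\le x_*\sum_{x_l>0}\pi_l\frac{A(x_l)^2}{x_l}.
\]
It follows that
\begin{equation}\label{avg}
|G_\theta(j\omega_0)|^2\le\sum_l\pi_l\,|G_{i(l)}(j\sqrt{x_l})|^2\le\sum_l\pi_l(\alpha+\beta x_l)\le\alpha+\beta x_* ,
\end{equation}
where the hypothesis extends to $x_l=0$ by continuity. This proves (\ref{foot}).

Now let $\lambda$ be arbitrary and put $z_\lambda=p_\lambda(j\omega_0)$. Since $z_\theta$ is the point of the segment $[z_0,z_1]$ nearest to the origin, $\Re(z_\lambda/z_\theta)\ge1$. Thus $z_\theta/z_\lambda$ lies in the closed disc with diameter $[0,1]$. Writing $\zeta=G_\theta(j\omega_0)$, we see that
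\[
G_\lambda(j\omega_0)=c+(\zeta-c)\,z_\theta/z_\lambda
\]
lies in the closed disc with diameter $[c,\zeta]$. By the parallelogram law,
\[
|G_\lambda(j\omega_0)|\le\frac{|\zeta+c|+|\zeta-c|}2\le\sqrt{|\zeta|^2+c^2},
\]
and (\ref{seg}) follows from (\ref{foot}).

Finally, suppose that $\eta=\max_i|G_i(j\omega_0)|\le|c|$. The function
\[
\lambda\mapsto|cz_\lambda+F(j\omega_0)|^2-\eta^2|z_\lambda|^2
\]
is convex, because its $\lambda^2$ coefficient is $(c^2-\eta^2)|z_1-z_0|^2$. It is nonpositive at $\lambda=0,1$. Hence $|G_\lambda(j\omega_0)|\le\eta\le m(\omega_0)$. \eop

\vspace{0.3cm}
\noindent Remark. Differentiating a partial fraction expansion to obtain positive weights is the classical device behind M.~Riesz's interpolation formula \cite{Riesz}. What allows frequency weights here is (\ref{freq}), which controls where the samples in (\ref{avg}) are taken.

\vspace{0.3cm}
The lower bounds come from a sharp resonance whose frequency is uncertain.

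\head{Lemma 5}

Let $w$ be a weight, $c\in{\bf R}$, $\xi>0$, and let $r$ be a real polynomial of order at most two. Put
\[
p_{\epsilon,\xi}(s)=\epsilon^2s^3+s^2+\epsilon s+\xi^2,\qquad d(\xi)=\frac{r(j\xi)}{j\xi}.
\]
Then $p_{\epsilon,\xi}\in H$ for $0<\epsilon<\xi^{-2}$, and
\begin{equation}\label{res}
\lim_{\epsilon\to0^+}\Big\|c+\frac{\epsilon r}{p_{\epsilon,\xi}}\Big\|_w
=\max\Big\{|c|\sup w,\;\; w(\xi)\Big(\Big|c+\frac{d(\xi)}2\Big|+\frac{|d(\xi)|}2\Big)\Big\}.
\end{equation}

\pf Stability is the Hurwitz condition for a cubic. Since $|p_{\epsilon,\xi}(j\omega)|\ge|\xi^2-\omega^2|$, the function $\epsilon r/p_{\epsilon,\xi}$ tends to zero uniformly at positive frequencies outside any neighbourhood of $\xi$. Near $\xi$ it equals
\[
\frac{d(\omega)}{1-\epsilon\omega^2}\cdot\frac1{1+j\tau},\qquad \tau=\frac{\omega^2-\xi^2}{\epsilon\omega(1-\epsilon\omega^2)} .
\]
As $\epsilon\to0$, every real value of $\tau$ is taken at frequencies tending to $\xi$. The points $d(\xi)/(1+j\tau)$, together with $0$, form the circle with diameter $[0,d(\xi)]$. This gives (\ref{res}). \eop

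\vspace{0.3cm}
Let $\xi$ range over a compact interval in $(0,\infty)$ and let $\epsilon$ be small. Then
\begin{equation}\label{fam}
g=-\epsilon r,\qquad f=p_{\epsilon,\xi}+\epsilon r
\end{equation}
is a robustly stable interval plant with $S=1+\epsilon r/p_{\epsilon,\xi}$. Only the constant coefficient of $f$ is uncertain, so the Kharitonov plants correspond to the two ends of the interval. For the open-loop problem we use $g=\epsilon r$, $f=p_{\epsilon,\xi}$ instead.

\head{Theorem 1}

For every weight $w$,
\begin{equation}
\kappa(w)\le\Lambda(w)\le\sqrt{\kappa(w)^2+1},\qquad \Lambda_0(w)=\kappa(w).
\end{equation}

\pf Upper bounds: Assume $\kappa(w)<\infty$. Given a robustly stable $\mathcal P$, scale $w$ so that $\max_{\mathcal P_K}\|S\|_w=1$. Let $m\in\mathcal M$ satisfy $mw\ge1$. Then all Kharitonov plants satisfy $|S|\le1/w\le m$ at all positive frequencies.

Fix $\omega>0$. By Lemma 3, it is enough to bound $|S(j\omega)|$ when one of $f,g$ is a Kharitonov polynomial and the other runs over a Kharitonov segment. The polynomials $p_\lambda=f+g$ then satisfy the hypotheses of Lemma 4. If $g$ varies, $S=f/p_\lambda$ and the lemma applies with $c=0$. If $f$ varies, $S=1-g/p_\lambda$ and it applies with $c=1$. Hence every plant in $\mathcal P$ satisfies
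\begin{equation}\label{point}
|S(j\omega)|^2\le\begin{cases}m(\omega)^2&\mbox{if }w(\omega)\ge1,\\ m(\omega)^2+1&\mbox{if }w(\omega)<1.\end{cases}
\end{equation}
In both cases $w^2|S|^2\le w^2m^2+1$ at $\omega$. Taking the infimum over $m$ gives $\|S\|_w^2\le\kappa(w)^2+1$.

In the open-loop problem, Lemma 1 shows that $|g(j\omega)|$ is largest at a Kharitonov polynomial. Since $0\notin K_f(j\omega)$, it also shows that $|f(j\omega)|$ is smallest on a Kharitonov segment. Only the case $c=0$ of Lemma 4 is needed, and so $\Lambda_0(w)\le\kappa(w)$.

Lower bounds: Let $\Lambda$ denote either loss factor, and assume that it is finite. We claim that
\begin{equation}\label{three}
(wm)(\omega_0)\le\Lambda\,\max\{(wm)(\omega_1),(wm)(\omega_2)\}
\end{equation}
for all $m\in\mathcal M$ and $0<\omega_1\le\omega_0\le\omega_2$. According to the form of $m$, take
\[
r=Ns(\sqrt\alpha+\sqrt\beta\,s)\quad\mbox{or}\quad r=N(\sqrt\alpha\,s+\sqrt\beta),
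\]
so that $|d(\xi)|=Nm(\xi)$. As $N\to\infty$, the right side of (\ref{res}) divided by $N$ tends to $(wm)(\xi)$. Thus the interval plants above, with $\xi\in[\omega_1,\omega_2]$, give (\ref{three}).

Now fix $\omega_0>0$ and a number $\gamma>\underline w(\omega_0)$. Consider the path in $\mathcal M$ given by
\[
m_t(\omega)^2=\begin{cases}1-t+t(\omega/\omega_0)^2,&0\le t\le1,\\ 1+t-t(\omega_0/\omega)^2,&-1\le t\le0,\end{cases}
\]
on which $m_t(\omega_0)=1$. Let $I_1$ be the set of $t$ for which $(wm_t)(\omega)<\gamma$ at some $\omega\le\omega_0$. Define $I_2$ likewise with $\omega\ge\omega_0$. Both sets are open in $[-1,1]$. They cover $[-1,1]$, because $wm_t/\gamma\ge1$ everywhere would imply $\underline w(\omega_0)\ge\gamma$. Since $w$ is bounded, $1\in I_1$ and $-1\in I_2$. By connectedness some $t$ lies in both sets, and (\ref{three}) gives $w(\omega_0)\le\Lambda\gamma$. Hence $w\le\Lambda\underline w$, that is, $\kappa(w)\le\Lambda$. \eop

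\head{Theorem 2}

Let $W$ be a nonzero stable proper real rational function.

1) If $W$ has order at most one, then $\Lambda(W)\le\sqrt2$. Equality holds for $W=1/(s+a)$, $a>0$.

2) $\Lambda(W)=1$ if and only if $|W(j\omega)|$ is constant.

3) $\Lambda(W)<\infty$ if and only if $W$ has at most one zero on $j{\bf R}\cup\{\infty\}$, counted with multiplicity.

\pf Put $w(\omega)=|W(j\omega)|$.

1) Here $w^{-2}$ is a positive linear fractional function of $x=\omega^2\in(0,\infty)$. If it is nondecreasing, it is concave in $x$. Otherwise it is nondecreasing and concave in $1/x$. A tangent line to a positive concave function on $(0,\infty)$ lies above it and has nonnegative coefficients. Hence
\begin{equation}\label{tangent}
\mbox{for each $\omega_0>0$, some $m\in\mathcal M$ has $mw\ge1$ and $(mw)(\omega_0)=1$.}
\end{equation}
So $\kappa(w)=1$, and Theorem 1 gives $\Lambda(W)\le\sqrt2$.

For equality, let $0<\epsilon\le1/10$, $Q=s^2+\epsilon s+1$ and $D=(1+\epsilon s)^2$. Consider
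\[
g=\big(1+(1+2\epsilon)s\big)Q,\qquad f_\lambda=\lambda s-s(1-\epsilon^2s)Q,\qquad\lambda\in[0,2].
\]
This is a fourth-order interval plant, and its Kharitonov plants are given by $\lambda=0,2$. The closed-loop polynomial is
\[
DQ+\lambda s=\epsilon^2s^4+(2\epsilon+\epsilon^3)s^3+(1+3\epsilon^2)s^2+(3\epsilon+\lambda)s+1 .
\]
A quartic $\sum c_is^i$ with positive coefficients is stable if $c_2>c_4c_1/c_3+c_3c_0/c_1$. Here the right side is at most $0.115+0.67<1$, so the plant is robustly stable. We have
\[
\frac{S_\lambda}{s}=\frac{\lambda-(1-\epsilon^2s)Q}{DQ+\lambda s}.
\]
For $\lambda=0$ this is $-(1-\epsilon^2s)/D$, which has modulus at most one on the imaginary axis. For $\lambda=2$ and $s=j\omega$, use
\[
|Q|\le1+\omega^2,\qquad|D|\ge\max\{1,\epsilon\omega\},\qquad|D-1|\le2\epsilon\omega|D|
\]
to obtain
\begin{align*}
|2-Q+\epsilon^2sQ|&\le(1+\omega^2)(1+\epsilon+\epsilon^2\omega)\le(1+2\epsilon)(1+\omega^2)|D|,\\
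|DQ+2s|&=|D(s+1)^2+\epsilon sD-2s(D-1)|\ge(1-5\epsilon)(1+\omega^2)|D| .
\end{align*}
So both Kharitonov plants satisfy $\|S/(s+a)\|_\infty\le(1+2\epsilon)/(1-5\epsilon)$ for every $a>0$.

On the other hand, for fixed $\omega>1$ and $\lambda=1-\omega^{-2}$,
\[
\lim_{\epsilon\to0}\frac{|S_\lambda(j\omega)|^2}{\omega^2}=\frac{(\lambda+\omega^2-1)^2}{(\omega^2-1)^2+\lambda^2\omega^2}=1+\frac1{\omega^2}.
\]
A change of frequency scale shows that $\Lambda(1/(s+a))$ does not depend on $a$. Letting $a\to0$, then $\epsilon\to0$, and then $\omega\to1$, we find that it is at least $\sqrt2$.

2) For constant $w$, the equality $\Lambda=1$ is the vertex theorem for $\|S\|_\infty$; see \cite{HT} and \cite[Theorem 5]{Wang}. Suppose that $w$ is not constant, and scale it so that $\sup w=1$. The supremum is attained at some $\omega_*\in[0,\infty]$. In (\ref{fam}), take $r=b(s^2+\omega_*^2)$ if $\omega_*<\infty$ and $r=b$ otherwise, where $b>0$. Then $d(\xi)$ is purely imaginary. With $y=|d(\xi)|$, the limit (\ref{res}) for $c=1$ is $\max\{1,\Psi(\xi)\}$, where
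\[
\Psi(\xi)=w(\xi)\Big(\sqrt{1+y^2/4}+y/2\Big).
\]
Choose $\omega_2>0$ with $w(\omega_2)<1$, and then $b$ so small that $\Psi(\omega_2)<1$.

As $\xi\to\omega_*$, the number $y$ is comparable to $|\xi-\omega_*|$, or to $1/\xi$ if $\omega_*=\infty$. Since $w^2$ is an even rational function with a maximum at $\omega_*$, we have $w(\xi)=1-O(y^2)$. Thus $\Psi(\xi)=1+y/2+O(y^2)$. We can therefore choose $\omega_0$ strictly between $\omega_*$ and $\omega_2$ with $\Psi(\omega_0)>1$, and then $\omega_1$ strictly between $\omega_*$ and $\omega_0$ with $\Psi(\omega_1)<\Psi(\omega_0)$. Let $\xi$ range between $\omega_1$ and $\omega_2$. For small $\epsilon$, the plant with $\xi=\omega_0$ has a larger value of $\|S\|_w$ than both Kharitonov plants.

3) By Theorem 1, $\Lambda(W)<\infty$ if and only if $\kappa(w)<\infty$. In that case $w\ge1/m$ for some $m\in\mathcal M$. This allows only one zero, which is simple and lies at $0$ or at $\infty$. Conversely, suppose that there is at most one zero. Nonzero imaginary zeros come in pairs, so it can only lie at $0$ or at $\infty$. Then $wm$ is bounded above and away from zero for one of $m=1$, $\sqrt{1+\omega^2}$, $\sqrt{1+\omega^{-2}}$. Hence $\kappa(w)<\infty$. \eop

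\vspace{0.3cm}
\noindent Example 1

Consider the second-order weight $W=(s+\sqrt R)^2/(s+1)^2$ with $R>1$. Apply (\ref{three}) with $m(\omega)=\omega$, $\omega_0=1$, $\omega_2=\sqrt R$ and $\omega_1\to0$. This gives
\[
\Lambda(W)\ge\frac{(R+1)^2}{4R^{3/2}}>\frac{\sqrt R}4 .
\]
For a weight that falls by 80 dB, the vertex test can thus be wrong by a factor greater than $25$. A first-order weight with the same fall loses at most $\sqrt2$.

\section{Some Extensions}

\subsection{Extension to Networks of Identical Plants}

Couple identical copies of the plant $P=g/f$ through a real normal matrix $M$ with eigenvalues $\mu_k$. The characteristic polynomial and the sensitivity matrix are
\[
\det(fI+gM)=\prod_k(f+\mu_kg),\qquad S_M=(I+PM)^{-1}.
\]
This is a polynomial matrix family of the kind studied in \cite{Wang}. By normality, the largest singular value of $S_M(j\omega)$ is $\max_k|S_k(j\omega)|$, where $S_k=f/(f+\mu_kg)$. Define $\Lambda_M(w)$ in the same way as $\Lambda(w)$, using this singular value and the interval plants for which the network is robustly stable.

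Without a weight nothing is lost. Indeed, for a stable network and $\gamma>1$, the inequality $\|S_k\|_\infty<\gamma$ means that $(1+\delta)f+\mu_kg\in H$ for all complex $|\delta|\le1/\gamma$. The stability of such a combination is decided by $\mathcal P_K$ \cite[Lemma 3]{Wang}. With a weight, the location of the eigenvalues matters.

\head{Theorem 3}

Let $M$ be real and normal.

1) If all its eigenvalues are real, then $\Lambda_M(w)\le\sqrt{\kappa(w)^2+1}$ for every weight $w$.

2) If some eigenvalue of smallest real part is not real, then $\Lambda_M(1/(s+1))=\infty$.

\pf 1) For real $\mu_k$, the family $\mu_kK_g$ is an interval polynomial. Its Kharitonov polynomials are those of $K_g$ multiplied by $\mu_k$. Apply Theorem 1 to each $S_k$.

2) Let $a=\min_k\Re\mu_k$, $b_k=\Im\mu_k$ and $w=(1+\omega^2)^{-1/2}$. For $\epsilon,q>0$, put
\[
g=s+\epsilon,\qquad f=q+(s+\epsilon)(\epsilon s+\epsilon-a).
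\]
Then $S_k=1-\mu_k/z_k$, where
\[
z_k=\frac{f+\mu_kg}{g}=\frac q{s+\epsilon}+\epsilon(s+1)+\mu_k-a .
\]
Since $\Re z_k\ge\epsilon$ in the closed right half plane, the network is stable. On the imaginary axis, $\Re z_k\ge\epsilon+\epsilon q/(\omega^2+\epsilon^2)$. Hence, for fixed $q$ and $\epsilon\to0$, uniformly in $\omega>0$,
\[
\epsilon\,w(\omega)|S_k(j\omega)|\le|\mu_k|E_q(\omega)+o(1),\qquad E_q(\omega)=\frac{\omega^2}{(\omega^2+q)\sqrt{1+\omega^2}} .
\]
The function $E_q$ vanishes at $0$ and at $\infty$. On compact subsets of $(0,\infty)$, $\Im z_k(j\omega)$ tends uniformly to $b_k-q/\omega$. So $\epsilon S_k\to0$ locally uniformly, except possibly at $\omega=q/b_k$ when $b_k>0$. Therefore
\[
\limsup_{\epsilon\to0}\,\epsilon\|S_M\|_w\le\max_{b_k>0}\frac{|\mu_k|\,q}{(q+b_k^2)\sqrt{1+q^2/b_k^2}},
\]
and the right side tends to zero both as $q\to0$ and as $q\to\infty$.

By assumption, some $\mu_k$ equals $a+jb_k$ with $b_k>0$. For $q=1$ we then have $z_k(j/b_k)=O(\epsilon)$, so $\liminf_{\epsilon\to0}\epsilon\|S_M\|_w>0$. The interval plants with $q\in[1/N,N]$, where $N$ is large and then $\epsilon$ is small, give arbitrarily large ratios. \eop

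\vspace{0.3cm}
\noindent Example 2

The loop of three identical blocks in \cite[Example 1]{Wang} has characteristic polynomial $g^3+(f+g)^3$. It corresponds to $M=I+\Pi$, where $\Pi$ is a cyclic permutation matrix of size three. The eigenvalues are $2$ and $(1\pm j\sqrt3)/2$. The Kharitonov plants therefore give the exact peak of $S_M$, but they do not bound the peak of $S_M/(s+1)$ within any constant factor. For a symmetric coupling of any size, they bound it within $\sqrt2$.

\subsection{Extension to Dynamic Controllers}

Now let $C=n_c/d_c$ be a proper controller, with $n_c,d_c$ real and coprime. The characteristic polynomial is $d_cf+n_cg$, and $S=d_cf/(d_cf+n_cg)$. For first-order $C$, robust stability is decided by $\mathcal P_K$ \cite{BHKT}. In view of Theorem 2, one might expect $\mathcal P_K$ to determine $\|S\|_\infty$ up to a constant. It does not.

\head{Theorem 4}

Suppose that, for $(u,v)=(n_c,d_c)$ or for $(u,v)=(d_c,n_c)$, we have $u(0)u'(0)>0$ and $s^3$ does not divide $v$. Then there is a constant $\gamma$, depending only on $C$, with the following property. For every $L$, some interval plant with one uncertain coefficient is robustly stabilized by $C$ and satisfies
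\[
\max_{\mathcal P_K}\|S\|_\infty\le\gamma,\qquad\sup_{\mathcal P}\|S\|_\infty>L .
\]

\pf Scale $u$ and $v$ together so that $u(0)=1$. Write $v=s^kv_1$ with $k\le2$ and $v_1(0)\ne0$. Take a large integer $N$, and then $\tau>0$ so small that $\nu=u'(0)-N\tau>0$. Put $p_1=(1+\tau s)^N$, and solve
\[
uy+v_1z=p_1
\]
in real polynomials. Choose $\deg y<\deg v_1$ if $u=n_c$, and $\deg z<\deg u$ if $u=d_c$. If $z(0)=0$, replace $(y,z)$ by $(y-v_1,z+u)$, so that $z(0)\ne0$ in every case. For $\epsilon,q>0$, put
\[
Y=s^2y+\epsilon s+q,\qquad X=s^{2-k}z .
\]
Let $(g,f)=(Y,X)$ if $u=n_c$, and $(f,g)=(Y,X)$ if $u=d_c$. For $N$ large enough the plant is strictly proper, and its order does not depend on $\epsilon$ or $q$.

Write $u/p_1=1+\nu s+s^2U$, where $U$ and $sU$ are stable and proper. Put
\[
b=\epsilon+\nu q,\qquad\Delta=s^2+bs+q,\qquad E=\nu\epsilon+(\epsilon s+q)U .
\]
The characteristic polynomial is
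\[
p=uY+vX=s^2p_1+u(\epsilon s+q)=p_1\Delta\,(1+s^2E/\Delta).
\]
Using $|\Delta(j\omega)|\ge\omega^2/2$ for $\omega^2\ge2q$ and $|\Delta(j\omega)|\ge b\omega$ otherwise, we get
\begin{equation}\label{sec}
\|s^2/\Delta\|_\infty\le2+2\sqrt q/b .
\end{equation}
Also $\|E\|_\infty=O(\epsilon+q)=O(b)$, with constants depending only on $u$ and $p_1$. So $\|s^2E/\Delta\|_\infty=O(b+\sqrt q)$. Choose $q_0\in(0,1)$ such that this norm is at most $1/2$ for all $\epsilon,q\in(0,q_0]$. For these parameters, $p\in H$ by the maximum modulus principle.

The function
\[
\frac{vX}{p}=\frac{v_1z}{p_1}\cdot\frac{s^2}{\Delta}\cdot\frac1{1+s^2E/\Delta}
\]
is either $S$ or $1-S$. Its first factor is fixed, stable, proper and nonzero at $s=0$. The modulus of its last factor on the imaginary axis lies in $[2/3,2]$.

Let $q\in[\epsilon^2,q_0]$. At the two ends, $\sqrt q/b$ is at most $1$ and $1/(\nu\sqrt{q_0})$ respectively. By (\ref{sec}), $\|S\|_\infty$ is bounded on $\mathcal P_K$ independently of $\epsilon$. But for $q=\epsilon$ and $s=j\sqrt\epsilon$,
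\[
\Big|\frac{s^2}{\Delta}\Big|=\frac1{(1+\nu)\sqrt\epsilon},
\]
and so $\|S\|_\infty\to\infty$ for this plant as $\epsilon\to0$. \eop

\vspace{0.3cm}
\noindent Remark. The hypothesis holds for every first-order controller with a pole or a zero in the open left half plane. It therefore covers PI controllers with positive gains, and the usual lead and lag controllers.

\section{Some Applications}

In practice the weight is often $W_1=1/M_s+\omega_B/s$, where $M_s$ is the permitted peak and $\omega_B$ is the bandwidth. Under additional multiplicative uncertainty with weight $W_2$, robust performance is measured by \cite{DFT}
\[
J(P)=\sup_{\omega>0}\big(|W_1S(j\omega)|+|W_2T(j\omega)|\big).
\]
The proofs of (\ref{point}) and (\ref{tangent}) do not use the boundedness of the weight, so a pole at the origin is allowed in the following tests.

\head{Theorem 5}

Let $\mathcal P$ be robustly stable under unity feedback, and let $W_1,W_2$ be nonzero real rational functions of degree at most one.

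1) Suppose that all Kharitonov plants satisfy $|W_1S(j\omega)|\le1$ for all $\omega>0$. Then every plant in $\mathcal P$ satisfies the same inequality at each $\omega>0$ where $|W_1(j\omega)|\ge1$. At the remaining positive frequencies it satisfies
\[
|W_1S(j\omega)|\le\sqrt{1+|W_1(j\omega)|^2}.
\]

2) $\displaystyle\sup_{\mathcal P}J\le(1+\sqrt2)\max_{\mathcal P_K}J$.

\pf Part 1) is (\ref{point}), with $m$ chosen by (\ref{tangent}).

For part 2), we may assume that $\max_{\mathcal P_K}J$ is finite, and scale both weights so that it equals one. Fix $\omega>0$, and apply Lemma 3 to
\[
\phi(z)=|W_1(j\omega)||z|+|W_2(j\omega)||1-z| .
\]
On the resulting segment, one of $S,T$ has the form of Lemma 4 with $c=0$, and the other has it with $c=1$. By Lemma 4 and (\ref{tangent}), the weighted modulus of the former is at most $1$ at $\omega$. As in (\ref{point}), that of the latter is at most $\sqrt2$. \eop

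\vspace{0.3cm}
\noindent Remark. By part 1), a first-order specification that the sixteen plants meet at all frequencies holds for the whole family, with no loss, throughout the band where it demands attenuation. The constant in part 2) is not claimed to be optimal.

\section{Conclusions}

For strictly proper interval plants that are robustly stable under unity feedback, the error of the Kharitonov vertex test for weighted sensitivity has been located between $\kappa(w)$ and $\sqrt{\kappa(w)^2+1}$, for every bounded continuous weight $w$. First-order weights lose at most the sharp factor $\sqrt2$, and the same bound holds in symmetrically coupled networks of any size. No finite factor exists for PI, lead and lag controllers. The exact position of $\Lambda(w)$ within its bounds remains open for general weights, as does the case of couplings not covered by Theorem 3.

\end{document}
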